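# Near-Optimal DC Decomposition of Polynomials on a Ball with Sums of Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of writing a polynomial of degree $2d$ in $n$ variables as a difference of two convex functions on the unit ball, with the least total average curvature. We prove that a semidefinite program over polynomials of degree $O(nd/\sqrt\varepsilon)$ comes within a factor $1+\varepsilon$ of the optimum over *all* convex functions. The order $d/\sqrt\varepsilon$ is necessary for fixed $n$ and $d>n$, and the order $n$ is necessary already for polynomials of degree 16. At that degree, approximating the optimum within any constant factor is NP-hard. For fixed $n\ge2$, we also show that the loss stays bounded as $d$ grows exactly when the degree of the relaxation exceeds $2d$ by a fixed proportion.

## 1 Introduction

A difference of convex (dc) decomposition of a function $f$ is an identity $f=g-h$ with $g$ and $h$ convex. Such an identity is the input to the convex-concave procedure (CCP), which repeatedly replaces $h$ by a tangent and minimizes the resulting convex function. The error of this replacement is governed by the Hessian $H_h$. One therefore wants a decomposition with as little curvature as possible.

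Bomze and Locatelli [5] studied this question for quadratics, and Ahmadi and Hall [1] for general polynomials. The latter proposed to minimize an average of the trace of the Hessian and proved this NP-hard in degree four. They then replaced convexity by dsos-, sdsos- or sos-convexity, which gives linear, second order cone and semidefinite programs, and showed that all three are always feasible. Other algebraic constructions appear in [15, 20].

### 1.1 Motivation and organization of the paper

Feasibility does not say how good these decompositions are. The algebraic approach makes three restrictions: the components are polynomials, their degree is bounded, and their convexity has a sum of squares certificate. Even for $f=x^3$, the best components are not polynomials. We ask what the three restrictions cost together.

We work on the unit ball $B$ and measure a decomposition by the mean of $\operatorname{Tr}(H_g+H_h)$ over $B$. Let $\kappa(f)$ be the optimal value over all convex functions. Let $\kappa_r(f)$ be the value of the semidefinite program with components of degree at most $2r$. Both are defined in Section 2.

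In Section 3 we prove that every $f$ of degree at most $2d$ satisfies

$$\kappa_r(f)\le(1+\varepsilon)\,\kappa(f)\qquad\text{whenever } r\ge 2(n+2)d/\sqrt\varepsilon,\quad 0<\varepsilon\le1$$

(Theorem 1). Components of degree at most $2d$ already come within a factor $11^{n+1}$, for every $d$ (Theorem 2). For fixed $n$, one extra logarithm in the degree gives the factor $1+\varepsilon$ with components that are sos-convex on all of $\mathbb R^n$, as in [1] (Theorem 3).

Section 4 contains the lower bounds.

- For fixed $n$, $d>n$ and $r\ge2d$, the worst relative error has order exactly $(d/r)^2$ (Theorem 4 and Corollary 1).
- For fixed $n\ge2$, the minimal order $r=d$ can lose a factor $d^{(n-1)/4-o(1)}$. The loss is bounded exactly when $r-d$ is at least proportional to $d$ (Theorem 5 and Corollary 1).
- For polynomials of degree 16, any constant factor requires $r=\Omega(n)$ in the worst case and is NP-hard to achieve (Theorem 6).
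- Dsos-convex and sdsos-convex components of any degree can lose a factor exponential in $d$, even for $n=1$ (Proposition 2).

Our certificates come from the polynomial kernel method, used by Reznick [16] and by Fang and Fawzi [9] on the sphere and by Slot [19] on the ball; see [4] for recent results. That method certifies a given positive polynomial, with an error measured against its maximum. Here the object to be approximated is an unknown and possibly nonsmooth convex function, the error is relative to an integral, and the output must be a Hessian. The key observation is that spherical kernels, applied entry by entry, send Hessians on the ball to Hessians. This is a form of the classical fact that differentiation maps orthogonal polynomials on the ball to orthogonal polynomials for a shifted weight.

## 2 Dc decompositions on the ball and their curvature

Let $\mu$ be the uniform probability measure on the closed unit ball $B\subset\mathbb R^n$. We write $T_m$ for the Chebyshev polynomial of degree $m$. The symbols $c_n,C_n$ denote positive constants that depend only on $n$ and may change from line to line. For a convex function $p$ on the interior of $B$, put

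$$\operatorname{curv}(p):=\int_B\operatorname{Tr}H_p\,d\mu .$$

If $p$ is not smooth, this is the mass of its distributional Laplacian on the open ball, divided by the volume of $B$.

**Definition 1.** A *dcd* of $f$ is a pair of convex functions $g,h$ on the interior of $B$ with $f=g-h$. Its *curvature* is $\operatorname{curv}(g+h)$. We denote by $\kappa(f)$ the infimum of the curvature over all dcds.

We call $p$ a *control* of $f$ if $p+f$ and $p-f$ are convex. Controls correspond to dcds through $p=g+h$.

Since $g-h$ is fixed, minimizing $\operatorname{curv}(g+h)$, $\operatorname{curv}(g)$ or $\operatorname{curv}(h)$ gives the same solutions. We use the sum because the other two optimal values can be zero. The objective in [1] averages over the sphere instead of the ball. The two averages are proportional on forms of a given degree, but only the ball average makes sense for nonsmooth functions.

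**Proposition 1.** *On polynomials, $\kappa$ is a seminorm that vanishes exactly on affine functions. Moreover, $\kappa(f)$ is the infimum of $\operatorname{curv}(p)$ over polynomial controls $p$ of unrestricted degree.*

*Proof.* A large multiple of $|x|^2$ controls $f$, so $\kappa(f)$ is finite. Controls can be added and scaled. Every control satisfies $\operatorname{Tr}H_p\ge\|H_f\|_{\rm op}$. These facts give the first claim.

Let $p$ be a control and let $0<s<1$. Mollify $s^{-2}p(sx)$ at a radius smaller than $1/s-1$. The result is smooth near $B$ and has curvature at most $s^{-n}\operatorname{curv}(p)$. It controls a polynomial whose Hessian tends to $H_f$ uniformly on $B$ as $s\to1$. Approximate it in $C^2(B)$ by a polynomial, and add a small multiple of $|x|^2$ to absorb both errors. ∎

A polynomial matrix is *sos* if it is a finite sum $\sum v(x)v(x)^T$ with polynomial vectors $v$. A polynomial is *sos-convex* if its Hessian is sos [13]. We use the following version for the ball; a version for boxes appears in [7].

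**Definition 2.** A polynomial $g$ is *sos-convex on $B$ of order $r$* if

$$H_g=S_0+(1-|x|^2)S_1,\tag{1}$$

where $S_0$ and $S_1$ are sos matrices of degrees at most $2r-2$ and $2r-4$. We denote by $\kappa_r(f)$ the infimum of the curvature over dcds whose two components have this property.

Computing $\kappa_r(f)$ is a semidefinite program with four blocks of size at most $n\binom{n+r-1}{n}$. Clearly $\kappa_r\ge\kappa_{r+1}\ge\kappa$. Every sos-convex polynomial of degree at most $2r$ satisfies (1), so lower bounds on $\kappa_r$ apply to sos-convex dcds too. For $r\ge d\ge1$, define the worst-case loss

$$\rho_n(d,r):=\sup\{\kappa_r(f)/\kappa(f):\ \deg f\le2d,\ f\text{ not affine}\}.$$

## 3 Existence of near-optimal sos-convex decompositions

The first theorem is our main result.

**Theorem 1.** *If $\eta:=2(n+2)^2(d-1)^2/r^2<1$, then $\rho_n(d,r)\le1/(1-\eta)$. In particular, $\rho_n(d,r)\le1+\varepsilon$ whenever $0<\varepsilon\le1$ and $r\ge2(n+2)d/\sqrt\varepsilon$.*

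Blocks of size $n(Cd/\sqrt\varepsilon)^n$ therefore suffice, with $C$ absolute. The resulting dcd is also nearly undominated in the sense of [1, 5]: if $q$, $g-q$ and $h-q$ are all convex, then $\operatorname{curv}(q)\le\varepsilon\kappa(f)/2$.

**Theorem 2.** *Let $d\le r\le2d$ and $k=r-d+1$. Then*

$$\rho_n(d,r)\le(108\,d/k)^{(n+1)/2}.$$

*The bound remains valid if the components are also required to have degree at most $2d$. For $r=2d$ it is less than $11^{n+1}$.*

**Theorem 3.** *Let $\deg f\le2d$ and $0<\varepsilon\le1$. There are polynomials $g,h$, sos-convex on $\mathbb R^n$ and of degree at most $C_n\,d\,\varepsilon^{-1/2}\log(2d/\varepsilon)$, such that $f=g-h$ and $\operatorname{curv}(g+h)\le(1+\varepsilon)\kappa(f)$.*

We first reduce Theorems 1 and 2 to a problem about univariate polynomials (Lemmas 1–3). We then solve that problem, and finally deduce Theorem 3.

### 3.1 Averages that preserve Hessians

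We recall some standard facts on spherical harmonics [8]. Let $\sigma$ be the uniform probability measure on $S^N\subset\mathbb R^{N+1}$, $N\ge2$. Let $\omega$ be the law of one coordinate.

The space $\mathcal H_\ell$ of harmonics of degree $\ell$ is the eigenspace of the spherical Laplacian $L$ with eigenvalue $-\ell(\ell+N-1)$. Its reproducing kernel is $(\dim\mathcal H_\ell)\,G_\ell(X\cdot Z)$, where $G_\ell$ is the $\ell$-th orthogonal polynomial for $\omega$, normalized by $G_\ell(1)=1$. For a univariate polynomial $\Psi$, the operator

$$(\Psi*P)(X):=\int\Psi(X\cdot Z)P(Z)\,d\sigma(Z)$$

acts on $\mathcal H_\ell$ as multiplication by $\hat\Psi(\ell):=\int\Psi G_\ell\,d\omega$. We apply it to matrices entrywise.

The polynomials of degree at most $j$ on $S^N$ form a space of dimension

$$\beta_j=\tfrac2{N!}\,(j+\tfrac N2)(j+1)\cdots(j+N-1).$$

Hence $\beta_i/\beta_j\le((i+1)/(j+1))^N$ for $i\ge j$. The reproducing kernel $Q_j(X\cdot Z)$ of this space satisfies $Q_j(1)=\int Q_j^2\,d\omega=\beta_j$. By Cauchy–Schwarz, every $q$ in the space obeys

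$$\|q\|_\infty^2\le\beta_j\|q\|_2^2,\qquad\text{and hence}\qquad\|q\|_\infty\le\beta_j\|q\|_1.\tag{2}$$

For $N\ge n$, we view functions on $B$ as functions on $S^N$ through $x=(X_1,\dots,X_n)$. The image of $\sigma$ on $B$ has density proportional to $(1-|x|^2)^{(N-n-1)/2}$. For $N=n+1$ it is $\mu$.

**Lemma 1.** *Let $N\ge\max(n,2)$, and let $\mathcal E_D$ be the space of Hessians of polynomials of degree at most $D+2$ in $x$. Then $\mathcal E_D=\bigoplus_{\ell\le D}\mathcal V_\ell$, where $\mathcal V_\ell\subset\mathcal E_\ell$ consists of matrices with entries in $\mathcal H_\ell$, and $\dim\mathcal V_\ell=\binom{\ell+n+1}{n-1}$.*

*Proof.* Let $E=x\cdot\nabla$. On polynomials in $x$ we have $L=\Delta-E^2-(N-1)E$. Since $E\,\partial_i\partial_j=\partial_i\partial_j(E-2)$,

$$LH_p=H_{p'},\qquad p'=\big(\Delta-(E-2)^2-(N-1)(E-2)\big)p .$$

So $L$ preserves $\mathcal E_D$, which therefore splits into eigenspaces of $L$.

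With respect to the degree, $L$ is block triangular. On Hessians of forms of degree $\ell+2$, its diagonal block is the scalar $-\ell(\ell+N-1)$. These scalars are distinct. Thus the corresponding eigenspace lies in $\mathcal E_\ell$ and has the dimension of the space of forms of degree $\ell+2$. ∎

From here to the end of Section 3.2, we take $N=n+1$.

**Lemma 2.** *Let $\Psi\ge0$ on $[-1,1]$ have degree at most $2r-2$. Let $M(x)$ be a polynomial matrix that is positive semidefinite on $B$. Then $\Psi*M$ has the form of the right-hand side of (1).*

*Proof.* By the Markov–Lukács theorem, $\Psi=a^2+(1-t^2)b^2$ with $\deg a\le r-1$ and $\deg b\le r-2$. On the sphere,

$$1-(X\cdot Z)^2=\sum_{i<j}(X_iZ_j-X_jZ_i)^2 .$$

So for each $Z$, the matrix $\Psi(X\cdot Z)M(Z)$ agrees on the sphere with an sos matrix in $X$ of degree at most $2r-2$. Integrating the Gram matrices over $Z$ gives $\Psi*M=\sum v(X)v(X)^T$ on the sphere, with $\deg v\le r-1$.

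Substitute $X=(x,\pm u,0)$, where $u=\sqrt{1-|x|^2}$. Then $v=v_0(x)\pm u\,v_1(x)$ with $\deg v_0\le r-1$ and $\deg v_1\le r-2$. Averaging over the two signs gives $\sum v_0v_0^T+(1-|x|^2)\sum v_1v_1^T$. ∎

**Lemma 3.** *Let $U,V$ be polynomials of degree at most $2r-2$ such that $|V|\le U$ on $[-1,1]$ and $\hat V(\ell)=1$ for $\ell\le2d-2$. Then $\rho_n(d,r)\le\int U\,d\omega$. This bound holds with components of degree at most $\max(2d,\deg U+2)$.*

*Proof.* Let $\deg f\le2d$ and let $p$ be a polynomial control of $f$. By Lemma 1, $U*H_p=H_{\tilde p}$ for a polynomial $\tilde p$ of degree at most $\de U+2$, and $V*H_f=H_f$. Therefore

$$H_{\tilde p}\pm H_f=\tfrac{U+V}2*(H_p\pm H_f)+\tfrac{U-V}2*(H_p\mp H_f).$$

By Lemma 2, both $(\tilde p\pm f)/2$ are sos-convex on $B$ of order $r$. Since $\sigma$ projects to $\mu$, we have $\operatorname{curv}(\tilde p)=\operatorname{curv}(p)\int U\,d\omega$. Now take the infimum over $p$, using Proposition 1. ∎

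### 3.2 Construction of the kernels

Put $D=2d-2$ and fix a point $e\in S^N$.

*Proof of Theorem 1.* Let $t_1>\dots>t_r$ be the zeros of $G_r$. Following Newman and Shapiro [14], let $K$ be the multiple of $(G_r(t)/(t-t_1))^2$ with $\int K\,d\omega=1$. Orthogonality gives $\int(t-t_1)K\,d\omega=0$, so $\int(1-t)K\,d\omega=1-t_1$.

We bound $1-t_1$ using the equation $(1-t^2)G_r''-(n+1)tG_r'+\lambda G_r=0$, where $\lambda=r(r+n)$. This equation and its derivative give

$$G_r'(1)=\frac\lambda{n+1},\qquad\frac{G_r''(1)}{G_r'(1)}=\frac{\lambda-n-1}{n+3}.$$

Consequently

$$\frac1{1-t_1}\ge\frac{\sum_i(1-t_i)^{-2}}{\sum_i(1-t_i)^{-1}}=G_r'(1)-\frac{G_r''(1)}{G_r'(1)}\ge\frac{2r^2}{(n+2)^2}.$$

Let $P$ have degree at most $D$ on the sphere, and fix $X$. The mean of $P$ over $\{Z:X\cdot Z=t\}$ is a polynomial $m(t)$ of degree at most $D$. It is bounded by $\|P\|_\infty$ on $[-1,1]$, and $m(1)=P(X)$. Markov's inequality gives $|m(t)-m(1)|\le D^2(1-t)\|P\|_\infty$. Integrating against $K$, we obtain

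$$\|K*P-P\|_\infty\le D^2(1-t_1)\|P\|_\infty\le\eta\|P\|_\infty .$$

Thus $P\mapsto K*P$ is invertible on this space, and its inverse has norm at most $1/(1-\eta)$.

Evaluate the inverse at $e$ and apply the Hahn–Banach theorem. This gives a signed measure $\nu$ on the sphere, of total variation at most $1/(1-\eta)$, such that

$$\int G_\ell(Z\cdot e)\,d\nu(Z)=1/\hat K(\ell)\qquad(\ell\le D).$$

By averaging, we may take $\nu$ invariant under the orthogonal maps that fix $e$. Define

$$V(X\cdot e)=\int K(X\cdot Z)\,d\nu(Z),\qquad U(X\cdot e)=\int K(X\cdot Z)\,d|\nu|(Z).$$

These polynomials have degree at most $2r-2$ and satisfy $|V|\le U$. Also $\hat V(\ell)=1$ for $\ell\le D$, and $\int U\,d\omega\le1/(1-\eta)$. Lemma 3 gives the first claim. The condition in the second claim implies $\eta\le\varepsilon/2$. ∎

*Proof of Theorem 2.* Let $j=r-d$. Let $P$ be the univariate polynomial of degree at most $D$ such that

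$$\int qP\,Q_j^2\,d\omega=q(1)\qquad\text{for all }q\text{ of degree at most }D.$$

Then $V:=PQ_j^2$ has degree at most $2r-2$, and $\hat V(\ell)=1$ for $\ell\le D$.

Taking $q=P$ gives $\|PQ_j\|_2^2=P(1)$. Applying (2) to $PQ_j$ gives $(P(1)\beta_j)^2\le\beta_{D+j}P(1)$. Hence

$$\|V\|_1\le\|Q_j\|_2\,\|PQ_j\|_2\le(\beta_{D+j}/\beta_j)^{1/2}\le(3d/k)^{N/2}.$$

Next apply the second inequality in (2) to $Z\mapsto V(Z\cdot e)Q_{d-1}(X\cdot Z)^2$, and evaluate at $Z=X$. This gives

$$|V(X\cdot e)|\le\frac{\beta_{2r+2d-4}}{\beta_{d-1}^2}\int|V(Z\cdot e)|\,Q_{d-1}(X\cdot Z)^2\,d\sigma(Z)=:U(X\cdot e).$$

The polynomial $U$ has degree at most $2d-2$, and

$$\int U\,d\omega=\frac{\beta_{2r+2d-4}}{\beta_{d-1}}\|V\|_1\le6^N(3d/k)^{N/2}.$$

Lemma 3 completes the proof. ∎

### 3.3 From the ball to the whole space

*Proof of Theorem 3.* We decompose $f$ on a slightly larger ball, then add a radial polynomial that is tiny on $B$. We may assume that $f$ is not affine.

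*Step 1: enlarging the ball.* Put $f_s(x)=s^{-2}f(sx)$. Rescaling controls shows that $\kappa(s^nf_s)\le\kappa(f)$ for $0<|s|\le1$. The Hessian of $s^nf_s$ is a polynomial in $s$ of degree at most $m=2d-2+n$, and $\kappa$ is a norm on Hessians. Apply Chebyshev's extremal inequality to each linear functional of norm one. It gives $s^n\kappa(f_s)\le T_m(s)\kappa(f)$ for $s\ge1$.

Take $s=\cosh a$ with $a=\sqrt\varepsilon/(2m)$, so that $T_m(s)\le1+\varepsilon/7$. Use Theorem 1 with $\varepsilon/4$ and $r=\lceil4(n+2)d/\sqrt\varepsilon\rceil$. We get $f_s=g_0-h_0$, with both components of the form (1) and

$$\Gamma:=\operatorname{curv}(g_0+h_0)\le s^{-n}(1+\varepsilon/2)\,\kappa(f).$$

*Step 2: removing the multiplier.* Let $\{p_i\}$ be an orthonormal basis of the polynomials of degree at most $r$ for the measure $(1-|x|^2)\,d\mu$. By rotation invariance, $\sum p_i^2=\zeta(|x|^2)$ for a polynomial $\zeta$. Inequality (2) on $S^{n+3}$ gives $0\le\zeta\le C_nr^{n+3}$ on $[0,1]$.

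Write $H_{g_0}=S_0+(1-|x|^2)S_1$. In the basis $y_jp_i(x)$, the polynomial $y^TS_1y$ has a positive semidefinite Gram matrix of trace at most $\Gamma$. So $\Gamma\zeta I-S_1$ is sos. For an integer $\ell$ chosen below, let

$$\chi(u)=u\,T_\ell(2s^2u-1)^2/\,T_\ell(2s^2-1)^2 .$$

Both $\chi$ and $\chi+1-u$ are nonnegative on $[0,\infty)$. They are therefore sums of squares after the substitution $u=|x|^2$. Hence

$$H_{g_0}+\Gamma\chi\zeta I=S_0+(\chi+1-|x|^2)S_1+\chi\,(\Gamma\zeta I-S_1)$$

is sos. The same holds for $h_0$.

*Step 3: restoring a Hessian.* Let $W=\chi\zeta$, and let $\delta$ be the maximum of $|W'|$ on $[0,s^{-2}]$. On this interval $\chi\le4e^{-4\ell a}$. Markov's inequality then gives

$$\delta\le C_n(\ell+r)^2r^{n+3}e^{-4\ell a}.$$

Some $\ell\le C_n a^{-1}\log(2d/\varepsilon)$ thus makes $\delta\le\varepsilon/(6(n+2))$.

Define $\theta$ by $\theta''=(\delta+W'^2/\delta)/2$ and $\theta(0)=\theta'(0)=0$. Since $W(0)=0$, we have $\theta'\ge W$ on $[0,\infty)$. The polynomial $\Theta(x)=\theta(|x|^2)/2$ has Hessian $\theta'I+2\theta''xx^T$, so $H_\Theta-WI$ is sos. On $s^{-1}B$ we have $\operatorname{Tr}H_\Theta\le(n+2)\delta$.

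It follows that $g_0+\Gamma\Theta$ and $h_0+\Gamma\Theta$ are sos-convex, of degree $O(\ell+r)$. Undoing the scaling gives a dcd of $f$ with curvature at most $s^n\Gamma+2(n+2)\delta\Gamma\le(1+\varepsilon)\kappa(f)$. ∎

## 4 Lower bounds and complexity

### 4.1 Dependence on the accuracy

The first obstruction applies to all polynomial components, whether or not they have certificates.

**Theorem 4.** *Let $r\ge d>n$. There is a polynomial $f$ of degree $2d$ such that every dcd with polynomial components of degree at most $2r$ has curvature at least $(1+c_nd^2/r^2)\,\kappa(f)$.*

*Proof.* Let $m=2d-2$, and let $f$ depend only on $x_1$, with second derivative $T_m$. The control with second derivative $|T_m(x_1)|$ shows that

$$\kappa(f)\le J:=\int|T_m(x_1)|\,d\mu\le1 .$$

Let $p$ be a control of degree at most $2r$. The mean of $\partial_1^2p$ over the slice $x_1=t$ of $B$ is a polynomial $A(t)\ge|T_m(t)|$ of degree at most $2r-2$. For $j=\lceil(r+n)/m\rceil\le3r/d$, we have

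$$\begin{aligned}\operatorname{curv}(p)-J&\ge c_n\int_0^\pi\big(A(\cos\theta)-|\cos m\theta|\big)\sin^n\theta\,d\theta\\&\ge c_n\left|\int_0^\pi\big(A(\cos\theta)-|\cos m\theta|\big)\sin^{2n}\theta\,\cos(2jm\theta)\,d\theta\right| .\end{aligned}$$

The frequencies of $\sin^{2n}\theta\cos(2jm\theta)$ lie within $2n$ of $2jm$. They exceed $2r-2$, so $A$ contributes nothing. Since $m>n$, the only multiple of $2m$ among them is $2jm$, and its coefficient is $4^{-n}\binom{2n}n$.

The cosine series of $|\cos m\theta|$ contains only multiples of $2m$. Its coefficient at $2jm$ is $\pm4/(\pi(4j^2-1))$. Hence $\operatorname{curv}(p)-J\ge c_n/j^2$. ∎

### 4.2 The threshold for a bounded loss

**Theorem 5.** *Let $n\ge2$, $d\le r\le2d$ and $k=r-d+1$. Then*

$$\rho_n(d,r)\ge c_n\,\frac{(d/k)^{(n-1)/4}}{\sqrt{\log(2+d/k)}} .$$

Combining this with Theorems 1, 2 and 4 and the monotonicity of $\kappa_r$ gives the following.

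**Corollary 1.** *Fix $n$.*

*(i) For $d>n$ and $r\ge2d$, we have $c_n(d/r)^2\le\rho_n(d,r)-1\le C_n(d/r)^2$.*

*(ii) Let $n\ge2$ and $r(d)\ge d$. Then $\rho_n(d,r(d))$ stays bounded as $d\to\infty$ if and only if $\liminf r(d)/d>1$.*

The idea of Theorem 5 is that sums of squares cannot grow as fast at complex points as a random polynomial of nearly the same degree. It was suggested by the failure of Nehari's theorem for the Paley–Wiener space of a disc, due to Brevig and Perfekt [6]. The use of Šidák's inequality to find a vector of small maximum norm follows Gluskin [10].

*Proof of Theorem 5.* Since $\rho_n\ge1$, we may assume $k\le d/8$. We now work on $S^n$, where $1-|x|^2=X_{n+1}^2$. Put $D=2d-2$ and $\tau=1/k$. Matrix norms are Frobenius norms, and $\asymp$ means equality up to factors depending on $n$.

*Step 1: complex points.* Let $(X,Y)$ be a uniformly random orthonormal pair in $\mathbb R^{n+1}$, and let $Z=X\cosh\tau+iY\sinh\tau$. Since $Z\cdot Z=1$, polynomial identities on the sphere hold at $Z$.

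The law of $Z$ is orthogonally invariant, and $Z\cdot\bar Z=\cosh2\tau$. The addition formula says that the squared moduli at $Z$ of an orthonormal basis of $\mathcal H_\ell$ sum to $\gamma_\ell\dim\mathcal H_\ell$, where $\gamma_\ell:=G_\ell(\cosh2\tau)$. By Schur's lemma, for $q=\sum q_\ell$ with $q_\ell\in\mathcal H_\ell$,

$$\mathbb E|q(Z)|^2=\sum_\ell\gamma_\ell\|q_\ell\|_2^2 .\tag{3}$$

Laplace's integral for the Gegenbauer polynomials reads

$$\gamma_\ell=c_n\,e^{2\ell\tau}\int_0^\pi\big(1-(1-e^{-4\tau})\sin^2\tfrac\phi2\big)^\ell\sin^{n-2}\phi\,d\phi .$$

So $\gamma_\ell$ is log-convex in $\ell$. It is nondecreasing because $\gamma_1\ge\gamma_0$. The integral also gives

$$\gamma_\ell\asymp e^{2\ell/k}(\ell/k)^{-(n-1)/2}\qquad(\ell\ge k).\tag{4}$$

*Step 2: a bound for certified dcds.* Define the seminorm $\Phi(H)=\mathbb E\big[|Z_{n+1}|^2\|H(Z)\|\big]$. Let $f=g-h$ with $g,h$ of the form (1). On the sphere, $X_{n+1}^2H_g$ and $X_{n+1}^2H_h$ are sums of matrices $vv^T$ with $\deg v\le r$. Since $\|v(Z)v(Z)^T\|=\|v(Z)\|^2$, formula (3) yields

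$$\Phi(H_f)\le\gamma_r\int X_{n+1}^2\operatorname{Tr}(H_g+H_h)\,d\sigma\le C_n\gamma_r\operatorname{curv}(g+h).\tag{5}$$

*Step 3: a random Hessian.* Let $\mathcal V=\bigoplus_{D-k<\ell\le D}\mathcal V_\ell$, with the inner product of $L^2(\sigma)$. By Lemma 1, its dimension is $m\asymp kd^{n-1}$. The space of all $n\times n$ matrices with entries in $\bigoplus_{D-k<\ell\le D}\mathcal H_\ell$ has dimension of the same order.

Let $F_1,\dots,F_m$ be an orthonormal basis of $\mathcal V$. Set $H=\sum\xi_jF_j$, with independent standard Gaussians $\xi_j$, and $w(Z)=\sum\|F_j(Z)\|^2$. Extending the basis to the larger space shows that $w(Z)\le C_nm\gamma_D$ always. By (3) and (4), $\mathbb Ew(Z)\ge c_nm\gamma_D$. Hence $w(Z)\ge c_nm\gamma_D$ with probability at least $c_n$.

Since $|Z_{n+1}|\ge|X_{n+1}|$, we may also require $|Z_{n+1}|\ge c_n$ on this event. For fixed $Z$, the Gaussian vector $H(Z)$ has mean norm at least $\sqrt{w(Z)/3}$. Therefore $\mathbb E_\xi\Phi(H)\ge c_n\sqrt{m\gamma_D}$.

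By (3) and $|Z_{n+1}|^2\le\cosh2$, the map $\xi\mapsto\Phi(H)$ is $C_n\sqrt{\gamma_D}$-Lipschitz. Gaussian concentration now gives

$$\Phi(H)\ge c_n\sqrt{m\gamma_D}\tag{6}$$

except with probability at most $e^{-c_nm}$.

*Step 4: a small maximum.* Take a $1/(2D)$-net of the sphere with at most $C_nd^n$ points. By Bernstein's inequality, the maximum modulus of an entry of $H$ is at most twice its maximum on the net. At each real point, each entry is a centered Gaussian of variance at most $C_nm$.

Šidák's inequality [18] states that for a centered Gaussian vector, the probability that all coordinates lie in given symmetric intervals is at least the product of the individual probabilities. So for $u\ge2$,

$$\Pr\Big[\max_B\|H\|\le C_nu\sqrt m\Big]\ge\exp\big(-C_nd^ne^{-u^2/2}\big).$$

Since $m\asymp kd^{n-1}$, the choice $u=C_n\sqrt{\log(d/k)}$ makes this larger than the failure probability of (6).

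Some $H=H_f$ with $\deg f\le2d$ therefore satisfies both bounds. A multiple of $|x|^2$ controls this $f$, so $\kappa(f)\le C_n\sqrt{m\log(d/k)}$. By (5) and (6), $\kappa_r(f)\ge c_n\sqrt{m\gamma_D}/\gamma_r$. Finally, (4) and $2r-D=2k$ give $\sqrt{\gamma_D}/\gamma_r\asymp(d/k)^{(n-1)/4}$. ∎

### 4.3 Dependence on the number of variables

Exact minimization of the curvature is NP-hard because deciding convexity is [1, 3]. We prove a version with an arbitrarily large gap.

**Theorem 6.** *Let $C\ge1$ be any constant.*

*(i) There is $c>0$ such that, for all large $n$, some convex polynomial $f$ of degree 16 in $n$ variables satisfies $\kappa_r(f)\ge C\kappa(f)$ for all $8\le r\le cn$.*

*(ii) Given a rational polynomial $f$ of degree 16 and a rational $A>0$, it is NP-hard to distinguish the case where $f$ is convex on $\mathbb R^n$ with $\kappa(f)\le A$ from the case where $\kappa(f)\ge CA$.*

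Consider a system of $m$ equations $s_is_js_k=b_e$ in $q$ signs. Here $e=\{i,j,k\}$ has three distinct elements and $b_e=\pm1$. Put

$$F(s)=\frac1m\sum_eb_e\,s_is_js_k,\qquad\mathrm{val}=\max_{\{\pm1\}^q}F=\max_{[-1,1]^q}|F| .$$

We use two known results. Both hold for every fixed $\alpha\in(0,\frac12)$.

- **Håstad [12].** It is NP-hard to distinguish $\mathrm{val}\le\alpha$ from $\mathrm{val}\ge1/2$.
- **Grigoriev [11], Schoenebeck [17].** There is $c>0$ such that, for all large $q$, some system with $\mathrm{val}\le\alpha$ admits a linear functional $\tilde{\mathbb E}$ on the functions of degree at most $cq$ on $\{\pm1\}^q$ with the following properties: $\tilde{\mathbb E}1=1$; $\tilde{\mathbb E}P^2\ge0$ whenever $2\deg P\le cq$; and $\tilde{\mathbb E}s_is_js_k=b_e$ for every equation.

Let $n\in\{2q,2q+1\}$, and call the first $2q$ coordinates of $x$ by the names $u_1,w_1,\dots,u_q,w_q$. Let $\xi_e\in\mathbb R^6$ be $\sqrt n$ times the six coordinates indexed by $e$, and let $\pi(\xi_e)$ be the product of its entries. For rational $0<\delta\le1$, define

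$$\phi=\frac1m\sum_eb_e\,\pi(\xi_e),\qquad\psi=\frac1m\sum_e(1+|\xi_e|^2)^4,\qquad f=\phi^2+2\delta\psi^2 .$$

The polynomial $f$ has degree 16 and rational coefficients.

**Lemma 4.** *(a) If $\mathrm{val}\le\delta^4$, then $f$ is convex on $\mathbb R^n$ and $\kappa(f)\le C_0\delta n$, where $C_0$ is an absolute constant.*

*(b) For any system, every even polynomial $\hat f$ with $\hat f-\hat f(0)\ge\phi^2$ satisfies $\kappa(\hat f)\ge n\cdot\mathrm{val}^2/400$.*

*Proof.* Write $\mathbb E_S$ for the mean over $S^{n-1}$. The divergence theorem gives $\operatorname{curv}(p)=n\,\mathbb E_S[x\cdot\nabla p]$.

(a) On $\mathbb R^6$ we have $\|H_\pi(\xi)\|_{\rm op}\le5|\xi|^4$, while the Hessian of $(1+|\xi|^2)^4$ dominates $8(1+|\xi|^2)^3I$. Hence $\pm H_\phi\preceq H_\psi$.

Obtain $x'$ from $x$ by setting to zero each coordinate with $\sqrt n|x_i|>\delta^{-1/2}$. Then $|\phi(x')|\le\delta^{-3}\,\mathrm{val}\le\delta$. Each term of $\phi$ that changes has $|\xi_e|^2>1/\delta$, so it has $|\pi(\xi_e)|\le\delta|\xi_e|^8$. As $\psi\ge1$, it follows that $|\phi|\le2\delta\psi$ everywhere. Thus

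$$H_f\succeq2\phi H_\phi+4\delta\psi H_\psi\succeq(4\delta\psi-2|\phi|)H_\psi\succeq0 .$$

Moreover, $x\cdot\nabla f\le12\phi^2+32\delta\psi^2\le80\delta\psi^2$. The mean $\mathbb E_S\psi^2\le\mathbb E_S(1+|\xi_e|^2)^8$ is bounded by an absolute constant. So $\kappa(f)\le\operatorname{curv}(f)\le C_0\delta n$.

(b) Let $p$ be a polynomial control of $\hat f$. We may take $p$ even with $p(0)=0$. Since $p-\hat f$ is even and convex, $p\ge\hat f-\hat f(0)\ge\phi^2$ on $B$.

Choose signs $s$ with $F(s)=\mathrm{val}$. Let $\Pi$ be the orthogonal projection onto the subspace $\{u_i=s_iw_i\text{ for all }i\}$. The point $\Pi x$ is the midpoint of $x$ and a reflection of $x$. Convexity therefore gives

$$\mathbb E_S[x\cdot\nabla p]\ge\mathbb E_S\,p(x)\ge\mathbb E_S\,p(\Pi x)\ge\big(\mathbb E_S\,\phi(\Pi x)\big)^2 .$$

At $\Pi x$, the product of the $i$-th pair of coordinates is $s_iy_i^2/2$, where the $y_i=(s_iu_i+w_i)/\sqrt2$ are orthonormal coordinates. Since $n\ge6$,

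$$\mathbb E_S\,\phi(\Pi x)=\frac{n^3F(s)}{8n(n+2)(n+4)}\ge\frac{\mathrm{val}}{20}.$$

Proposition 1 finishes the proof. ∎

*Proof of Theorem 6.* Choose a rational $\delta<1/2$ with $1600\,C\,C_0\,\delta\le1$, taking $C_0$ to be an integer. Let $\alpha=\delta^4$. Part (ii) follows from Håstad's theorem and Lemma 4, with $\hat f=f$ and $A=C_0\delta n$.

For (i), take the system of Grigoriev and Schoenebeck. By Lemma 4(a), $f$ is convex and $\kappa(f)\le C_0\delta n$. Let $16\le2r\le cq$, and let $f=g-h$ with $g,h$ of the form (1). Let $R_s$ be the orthogonal map that multiplies each $u_i$ by $s_i$. Define

$$\hat g(x)=\tilde{\mathbb E}\,g(R_sx),$$

and define $\hat h$ and $\hat f$ in the same way.

Fix $x\in B$ and $y\in\mathbb R^n$. Since $|R_sx|=|x|$, identity (1) expresses $(R_sy)^TH_g(R_sx)(R_sy)$ as a sum of squares of functions of $s$ of degree at most $r$. So $\hat g$ is convex on $B$, and so is $\hat h$. The curvature of $g\circ R_s$ does not depend on $s$. Hence

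$$\operatorname{curv}(g+h)=\operatorname{curv}(\hat g+\hat h)\ge\kappa(\hat f).$$

The polynomial $\psi$ is invariant under $R_s$. Also $\tilde{\mathbb E}\,\phi(R_sx)=\phi_+(x)$, where $\phi_+$ is the polynomial $\phi$ of the system with every $b_e$ replaced by $1$. Cauchy–Schwarz for $\tilde{\mathbb E}$ gives $\hat f-\hat f(0)\ge\phi_+^2$. That system has value 1, so Lemma 4(b) gives $\kappa_r(f)\ge n/400\ge C\kappa(f)$. ∎

**Remark 1.** Theorems 5 and 6 also hold for polynomial components when the curvature is averaged over the sphere, as in [1]. For a convex polynomial $p$, the formula for the Laplacian in polar coordinates gives $\mathbb E_S\operatorname{Tr}H_p\ge\frac{n-1}n\operatorname{curv}(p)$. For the good controls used in the two proofs, the sphere and ball averages differ by a bounded factor. These controls are a multiple of $|x|^2$, and a sum of nonnegative forms of degree at most 16.

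### 4.4 The linear and second order cone relaxations

Sdsos polynomials, which include dsos polynomials, are sums of squares of polynomials with at most two terms [2]. A polynomial $g$ is sdsos-convex if $y^TH_g(x)y$ is sdsos [1]. For this class, raising the degree does not give a bounded loss.

**Proposition 2.** *Let $n=1$ and $f''=T_{2d-2}$, so that $\kappa(f)\le1$. Every dcd of $f$ with sdsos-convex components, of any degree, has curvature at least $c\,2^d$, where $c>0$ is absolute.*

*Proof.* Let $q(t)=at^j+bt^k$ with $j<k$, and let $t\in[1/2,3/5]$. We have

$$(2/3)^j\,q(3t/2)-q(t)=\big((3/2)^{k-j}-1\big)\,bt^k .$$

Hence

$$|q(i/2)|\le|a|t^j+|b|t^k\le5|q(t)|+4|q(3t/2)| .$$

Squaring and integrating over $t$ gives $|q(i/2)|^2\le C\int q^2\,d\mu$, with $C$ independent of $j$ and $k$.

Both $g''$ and $h''$ are sums of such squares, so $|f''(i/2)|\le C\operatorname{curv}(g+h)$. On the other hand, $|T_{2d-2}(i/2)|\ge\frac12\big(\frac{1+\sqrt5}2\big)^{2d-2}\ge2^{d-2}$. ∎

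In conclusion, on a ball, sos-convex polynomials of degree $O(nd/\sqrt\varepsilon)$ decompose a polynomial within a factor $1+\varepsilon$ of arbitrary convex functions, and none of the three exponents can be lowered. We have not shown that the product $nd$ is necessary when both parameters grow. We have also not closed the gap between the exponents in Theorems 2 and 5, or lowered the degree in Theorem 6 to four.
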